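# Stalling of the ensemble Kalman filter for undamped Koopman modes with separate amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** EnKF-DMD places Koopman eigenvalues, modes and amplitudes in the state of an ensemble Kalman filter, although the data determine only the product of a mode and its amplitude. We show that this redundancy can stall the filter. We treat the symmetric transform filter without inflation, for finitely many distinct undamped eigenvalues, independent bounded noise of size $\sigma\to0$, and a random initial ensemble within $O(\sigma)$ of the truth. Let $p$ be the number of identifiable real parameters. With $p+1$ members, the ensemble covariance follows the linearized Kalman filter on every horizon $T\sigma^{-2}$. With any fixed larger number of members it leaves the Kalman scale, with probability approaching one as $T$ grows. Moreover, with probability bounded below independently of $T$, the spread of the products stays above $c\sigma^2$ on the whole horizon. For a scalar signal with one real eigenvalue $\pm1$, the failure can be permanent. If only the first $\sigma^{-2}$ snapshots are noisy, then with probability bounded below the estimated product converges to a wrong value and the eigenvalue error has exact order $1/k$, while the data misfit tends to zero.

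**Keywords.** Dynamic mode decomposition, Koopman modes, ensemble transform Kalman filter, identifiability, inconsistency

**MSC codes.** 37M99, 62M20, 93E11

## 1. Introduction

Dynamic mode decomposition (DMD) [13, 15] represents a sequence of snapshots as a sum $\sum_j b_j\lambda_j^k\phi_j$ of Koopman modes $\phi_j$, with eigenvalues $\lambda_j$ and amplitudes $b_j$. Sensor noise biases its output [3], and filtering is a natural remedy. Falconer, Lloyd and Santitissadeekorn [5] apply an ensemble Kalman filter (EnKF) to the state and the eigenvalues, keeping the modes fixed. Liu, Liu, Tong and Jiang [10] proposed EnKF-DMD, which filters all of $(\phi_j,\lambda_j,b_j)$ against time-delay snapshots. They bound its averaged data misfit under the assumption that the observation map acts linearly on the ensemble.

The state of EnKF-DMD is redundant, since $(\phi_j,b_j)$ and $(\phi_j/c,\,cb_j)$ generate the same data. One would expect the filter to learn the product and leave the split undetermined. This is what happens for linear problems, where unobserved directions do not disturb the fit [12, 14].

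The nonlinear theory does not cover this situation. Convergence results for ensemble Kalman inversion [2, 17] rely on regularization or convexity, and the long-time accuracy theorem of [16] uses linear observations and inflation. Several failures are also known. The large-ensemble limit need not be the posterior [4], and special forecast models can make the filter diverge [8]. Deterministic updates can distort the shape of an ensemble [9]. The closest phenomenon is the overconfidence of extended Kalman filters along unobservable directions in robot localization [6], which is caused by a moving linearization point.

In this article we ask whether the redundancy is harmless when the model is exact, the noise is small and the filter starts near the truth. For undamped signals and the symmetric transform filter without inflation, it is not. The parameters that fit the data form a curved set. A finite ensemble detects the curvature after about $\sigma^{-2}$ steps, and Brouwer's theorem then prevents some ensembles from contracting further. One member beyond the minimal $p+1$ is enough to cause this. The results hold for any number of modes and delays on horizons $T\sigma^{-2}$, and for all time in the case of one real scalar mode with finitely many noisy snapshots. No linearization assumption is made.

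Section 2 recalls the model and the filter. Section 3 reduces the filter to a matrix differential equation. Section 4 states the main results, and Appendix A contains the proofs.

## 2. Preliminaries

### 2.1. Koopman mode decomposition

For each $j$ in a finite index set, let $\mathbb F_j$ be $\mathbb R$ or $\mathbb C$. A complex index represents a conjugate pair. The parameter is $\theta=(\phi_j,\lambda_j,b_j)_j$ with $\phi_j\in\mathbb F_j^d$ and $\lambda_j,b_j\in\mathbb F_j$. The snapshots are
$$y_k=h_k(\theta^\dagger)+\sigma\xi_k,\qquad h_k(\theta)=\operatorname{Re}\sum_j b_j\lambda_j^k\phi_j,\qquad k\ge1 .$$
Put $a_j=b_j^\dagger\phi_j^\dagger$, $r=\sum_j\dim_{\mathbb R}\mathbb F_j$ and $p=r(d+1)$. The data depend on $\theta$ only through
$$\pi(\theta)=\sigma^{-1}\big((b_j\phi_j-a_j)_j,\ (\lambda_j/\lambda_j^\dagger-1)_j\big)\in\mathbb R^p .$$
Complex spaces are identified with real ones. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms.

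### 2.2. The ensemble transform Kalman filter

Fix a delay $n\ge0$, and let $\mathbf h_k,\mathbf y_k,\boldsymbol\xi_k$ stack the values at times $k,\dots,k+n$. For an ensemble $\theta_k^{(1)},\dots,\theta_k^{(N)}$ and a function $F$, let $\bar F_k$ be the ensemble mean. Let $[F]_k$ be the matrix with columns $(F(\theta_k^{(i)})-\bar F_k)/\sqrt{N-1}$. Set
$$\mathsf T(Y)=(I+Y^\top Y)^{-1/2},\qquad \mathsf K(Y)=Y^\top(I+YY^\top)^{-1},\qquad Y_k=\sigma^{-1}[\mathbf h_k]_k .$$
Autonomous EnKF-DMD [10], implemented with the symmetric transform [1, 7], is
$$\bar\theta_{k+1}=\bar\theta_k+\sigma^{-1}[\theta]_k\,\mathsf K(Y_k)\big(\mathbf y_k-\overline{\mathbf h_k}\big),\qquad [\theta]_{k+1}=[\theta]_k\,\mathsf T(Y_k).\tag{2.1}$$
It commutes with affine changes of $\theta$. The following assumption is in force throughout.

**Assumption 2.1.**

1. Each $a_j\neq0$ and $|\lambda_j^\dagger|=1$. Also $\lambda_j^\dagger$ is nonreal if $\mathbb F_j=\mathbb C$, and $\lambda_j^\dagger\notin\{\lambda_{j'}^\dagger,\overline{\lambda_{j'}^\dagger}\}$ for $j\ne j'$.
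2. The $\xi_k$ are independent, centered, and bounded by a constant independent of $k$ and $\sigma$. They may vanish.
3. $N\ge p+1$ is fixed and $\theta_1^{(i)}=\theta^\dagger+\sigma\vartheta^{(i)}$. Here $\vartheta=(\vartheta^{(i)})_i$ is independent of the noise and has a fixed, everywhere positive density.

For example, the members may be independent draws from $\mathcal N(\theta^\dagger+\sigma m_0,\sigma^2C_0)$ with $C_0\succ0$.

### 2.3. The linear benchmark

The derivative of $\sigma^{-1}\mathbf h_k$ with respect to $\pi$ at the truth is
$$H_k(u,l)=\Big(\operatorname{Re}\sum_j(\lambda_j^\dagger)^s(u_j+s\,a_jl_j)\Big)_{s=k}^{k+n}.$$
The linear Kalman filter with prior covariance $P_1\succ0$ has covariance $J_k^{-1}$, where $J_k=P_1^{-1}+\sum_{s<k}H_s^\top H_s$. Define
$$D_t=\operatorname{diag}(t^{1/2}I_{rd},\,t^{3/2}I_r),\qquad M(t)(u,l)=\big(\gamma_j(u_j+ta_jl_j)\big)_j,\qquad \gamma_j^2=\frac{n+1}{\dim_{\mathbb R}\mathbb F_j}.$$
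Summing geometric series gives, uniformly in $k_0$,
$$\frac1m\sum_{k=k_0}^{k_0+m-1}\Big|\operatorname{Re}\sum_j(\lambda_j^\dagger)^kz_j\Big|^2=\sum_j\frac{|z_j|^2}{\dim_{\mathbb R}\mathbb F_j}+O(|z|^2/m).\tag{2.2}$$
Hence
$$D_k^{-1}J_kD_k^{-1}\to\mathcal J:=\int_0^1M(s)^\top M(s)\,ds\succ0 .\tag{2.3}$$
The benchmark spreads are therefore of order $\sigma k^{-1/2}$ for the products and $\sigma k^{-3/2}$ for the eigenvalues.

## 3. Reduced dynamics of the filter

### 3.1. The curvature matrix

Introduce affine coordinates $x=(u,l)$ and $\beta$ by
$$b_j=b_j^\dagger(1+\sigma\beta_j),\qquad b_j^\dagger\phi_j=a_j(1-\sigma\beta_j)+\sigma u_j,\qquad \lambda_j=\lambda_j^\dagger(1+\sigma l_j).$$
With $q(\beta)=((-a_j\beta_j^2)_j,0)$, we have exactly
$$\pi=x+\sigma q(\beta)+\sigma\big((\beta_ju_j)_j,0\big).\tag{3.1}$$
Let $X_k=[x]_k$ and $P_1=X_1X_1^\top$, which is almost surely positive definite. Put
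$$E=P_1^{-1/2}X_1,\qquad v=\beta-[\beta]_1X_1^\top P_1^{-1}x,\qquad V_k=[v]_k,\qquad W=[q(v)]_1,\qquad B=WE^\top .$$
Then $EE^\top=I$ and $V_1E^\top=0$. The *curvature matrix* $B$ depends on $\vartheta$ but not on $\sigma$. It lies in the space $\mathcal B$ of $p\times p$ matrices whose last $r$ rows vanish.

The *reduced recursion* starts from $\tilde S_1=P_1^{1/2}$ and $\tilde\mu_1=\bar x_1+\sigma\overline{q(v)}_1$, and reads
$$\begin{gathered}\tilde S_k=\tilde X_k+\sigma B,\qquad \tilde X_{k+1}=\tilde X_k\mathsf T(H_k\tilde S_k),\\ \tilde K_k=\tilde X_k\mathsf K(H_k\tilde S_k),\qquad \tilde\mu_{k+1}=\tilde\mu_k+\tilde K_k(\boldsymbol\xi_k-H_k\tilde\mu_k).\end{gathered}\tag{3.2}$$
If $B=0$, this is the linear Kalman filter.

**Proposition 3.1.** Fix $T$ and any $\vartheta$ with $P_1\succ0$. As $\sigma\to0$, the quantities
$$D_k([\pi]_k-\tilde S_kE),\qquad D_k(\bar\pi_k-\tilde\mu_k),\qquad v_k^{(i)}-v_1^{(i)}$$
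tend to zero in probability, uniformly in $k\le T\sigma^{-2}$. With probability tending to one, $|D_kx_k^{(i)}|\le(\log1/\sigma)^{1/2}$ for all these $k$.

### 3.2. The critical time scale

**Proposition 3.2.** Fix $P_1$. Every sequence $\sigma\to0$ has a subsequence along which $D_{\sigma^{-2}}\tilde X_{\lfloor t\sigma^{-2}\rfloor}$ converges to a continuous limit $X(t,B)$, locally uniformly on $(0,\infty)\times\mathcal B$. The limit solves
$$\dot X=-\tfrac12XY^\top Y,\qquad Y=M(t)S,\qquad S=X+B.\tag{3.3}$$
Both $X$ and $S$ are invertible. Both $D_tXX^\top D_t$ and $D_tSS^\top D_t$ tend to $\mathcal J^{-1}$ as $t\to0$.

The proofs are in Appendix A.1. We call such a subsequence *convergent*. We write $X=\binom UL$ and $S=\binom AL$, where $A$ describes the spread of the products and $L$ that of the eigenvalues. Likewise, $\tilde A_k$ is the upper block of $\tilde S_k$.

For the ensemble to contract, $X$ must tend to $-B$. But $XX^\top$ can only decrease, so an overshoot cannot be undone. We therefore call $B$ *locked*, for a given convergent sequence, if
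$$\|X(t,B)^{-1}B\|>1\quad\text{for some }t>0.$$

## 4. Analysis result

### 4.1. General undamped signals

Let $\Sigma_k=[\pi]_k[\pi]_k^\top$, and let $\mathrm{sp}_k=|[(b_j\phi_j)_j]_k|$ be the ensemble standard deviation of the products.

**Theorem 4.1.** Under Assumption 2.1, the filter (2.1) has the following properties for every delay $n$.

(a) If $N=p+1$, then for every $T$,
$$\max_{k\le T\sigma^{-2}}|D_k(\Sigma_k-J_k^{-1})D_k|\to0\quad\text{in probability as }\sigma\to0 .$$
The same holds for any $N\ge p+1$ if the $b_j$ are frozen at $b_j^\dagger$. Without freezing, it holds for any $N\ge p+1$ on horizons $o(\sigma^{-2})$.

(b) If $N\ge p+2$, then for every $C_*>1$,
$$\lim_{T\to\infty}\limsup_{\sigma\to0}\mathbb P\big(C_*^{-1}I\preceq D_k\Sigma_kD_k\preceq C_*I\ \text{ for all }\sigma^{-2}\le k\le T\sigma^{-2}\big)=0 .$$

(c) If $N\ge p+2$, there is $c>0$ such that, for every $T$,
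$$\liminf_{\sigma\to0}\mathbb P\Big(\min_{k\le T\sigma^{-2}}\mathrm{sp}_k\ge c\sigma^2\Big)\ge c .$$

The proof is in Appendix A.2. At the end of the horizon the benchmark spread is of order $\sigma^2/\sqrt T$, so the loss in (c) exceeds every constant factor. The same lower bound, up to a constant, applies to the root mean square error of the members' products. Part (a) identifies the redundancy as the cause. Freezing $b_j$ loses no generality, because any nonzero value can be absorbed into $\phi_j$.

### 4.2. One real mode

The next theorem concerns the point estimates, over infinite time.

**Theorem 4.2.** Under Assumption 2.1, let $d=1$ and let there be a single real mode, so that $\lambda^\dagger=\pm1$ and $p=2$. Let $N\ge4$ and $n\ge0$. Suppose the $\xi_k$ have a fixed common law of positive variance for $k\le\sigma^{-2}$, and vanish afterwards. There is $c>0$ such that, for all small $\sigma$, the following hold together with probability at least $c$.

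1. Every member stays within $\sqrt\sigma$ of $\theta^\dagger$ for all time, and converges.
2. The limits of $\overline{(b\phi)}_k/a$ and of $\bar b_k\bar\phi_k/a$ are at least $1+c\sigma^2$.
3. The sequence $k(1-\bar\lambda_k/\lambda^\dagger)$ has a finite limit, which is at least $c\sigma^2$.
4. The misfit $|\overline{h_k}-h_k(\theta^\dagger)|$ is $O(k^{-1/2})$, and is at least $c\sigma k^{-1/2}$ for all large $k$.

The proof is in Appendix A.3. Thus infinitely many exact snapshots fail to repair the effect of finitely many noisy ones. The misfit does not reveal the error, because an eigenvalue error of order $1/k$ cancels it in $b\phi\lambda^k$.

It is useful to compare this with the autonomous misfit theorem of [10]. That theorem assumes a bounded ensemble and an exact linearization of bounded norm. For summable noise it concludes that the squared misfits are summable. In Theorem 4.2 the ensemble is bounded and the noise is summable, but the sum of squared misfits diverges logarithmically. The linearization hypothesis of that theorem therefore cannot be dropped, even arbitrarily close to the truth.

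## 5. Conclusion

For undamped signals, filtering modes and amplitudes separately creates a barrier at spread $\sigma^2$ for the symmetric transform filter. Freezing the amplitudes removes it on the time scale where it appears.

The constant $c$ is not explicit, and we do not know whether the probability of stalling tends to one. Permanence is proved only in the setting of Theorem 4.2. Under noise that never stops, we make no claim beyond the horizons $T\sigma^{-2}$. Damped modes, inflation and perturbed observations are not covered.

## Appendix A. Proofs

Auxiliary notation is local to each subsection. The lemmas follow the proofs that use them.

### A.1. Proofs for the reduced dynamics

Constants may depend on $\vartheta$ and $T$, and $\sigma$ is small. Put
$$G_k=H_kD_k^{-1},\qquad \tau_k=\sigma\sqrt k,\qquad \nu_k=\tau_k+\sqrt\sigma .$$
Then $|G_k|\le Ck^{-1/2}$. For $k\le T\sigma^{-2}$ we have $\sum_{j<k}\tau_j/j\le2\tau_k$ and $\sum_{j<k}\nu_j/j\le C$.

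**Proof of Proposition 3.1.** Define
$$R=(\log1/\sigma)^{1/4},\qquad \mu_k=\bar x_k+\sigma\overline{q(v)}_1,\qquad \delta_k=\max_{j\le k,\,i}|v_j^{(i)}-v_1^{(i)}|,\qquad \epsilon_k=\tau_k\delta_k+\sigma^{1/3}.$$
Let $\kappa$ be the first $k$ with $\delta_k>1$, or $|D_k\mu_k|>R$, or $k=\lfloor T\sigma^{-2}\rfloor$. Write $Z_k=D_kX_k$, $\hat S_k=D_k[\pi]_k$ and $K_k=X_k\mathsf K(Y_k)$.

We embed (3.2) by setting
$$\hat S_k'=D_k\tilde S_kE,\qquad Z_k'=\hat S_k'-\tau_kW,\qquad Y_k'=G_k\hat S_k'.$$
Since $\mathsf T(YE)-I=E^\top(\mathsf T(Y)-I)E$, we have $Z'_{k+1}=D_{k+1}D_k^{-1}Z_k'\mathsf T(Y_k')$. Also $D_k\tilde K_k=Z_k'\mathsf K(Y_k')$.

*Step 1: deviations.* By (3.1),
$$D_k\pi=D_kx+\tau_kq(v)+\sigma\varrho(D_kx,v,k^{-1/2}),\tag{A.1}$$
where $\varrho$ is a polynomial that is quadratic in its first two arguments. If $k<\kappa$ and $|Z_k|\le C$, Taylor's formula gives, for each member,
$$\sigma^{-1}(\mathbf h_k(\theta)-\mathbf h_k(\theta^\dagger))=G_kD_k\pi+O(\sigma R^2/k).\tag{A.2}$$
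So $Z$ and $Z'$ are orbits as in Lemma A.1, with forcings
$$f_k=\tau_kH_k[q(v)]_k+O(\sigma R^2),\qquad f_k'=\tau_kH_kW .$$
That lemma supplies the bound $|Z_k|\le C$ by induction on $k$. For $k<\kappa$ it also gives
$$|Z_k-Z_k'|+|\hat S_k-\hat S_k'|+\sqrt k\,|Y_k-Y_k'|\le C(\tau_k\delta_k+\sqrt\sigma).\tag{A.3}$$

Next,
$$V_{k+1}-V_1=(V_k-V_1)\mathsf T(Y_k)+V_1(\mathsf T(Y_k)-I).$$
The last term has norm at most $|V_1Y_k^\top||Y_k|$, and $V_1Y_k'^\top=0$. Since $\|\mathsf T\|\le1$, it follows that for $k\le\kappa$,
$$|V_k-V_1|\le C\sum_{j<k}\frac{\tau_j\delta_j+\sqrt\sigma}{j}\le C\epsilon_k.\tag{A.4}$$
For $k<\kappa$, the normalized innovation is
$$\sigma^{-1}(\mathbf y_k-\overline{\mathbf h_k})=\boldsymbol\xi_k-H_k\mu_k+O(\epsilon_k/\sqrt k).\tag{A.5}$$

*Step 2: noise sums.* Let $(\Lambda_k,Q_k)$ be either of the pairs
$$\big(V_k\mathsf K(Y_k),\ V_k\hat S_k^\top\big),\qquad \big(D_k(K_k-\tilde K_k),\ Z_k\hat S_k^\top-Z_k'\hat S_k'^\top\big).$$
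By (A.2)–(A.4), for $k<\kappa$,
$$|Q_k|\le C\epsilon_k,\qquad \Lambda_k=Q_kG_k^\top+O(\epsilon_k/k).$$
In one step, $Z,Z',\hat S'$ and $V$ change by $O(1/k)$. The mean $\bar v$ changes by $O(R\epsilon_k/\sqrt k)$, and $D_k\bar x_k$ changes by $O(R/\sqrt k)$. So (A.1) gives, for $k+1<\kappa$,
$$|Q_{k+1}-Q_k|\le C(1/k+R\epsilon_k/\sqrt k).$$

Write $e_j=\|\epsilon_j1_{j<\kappa}\|_{L^2}$. We claim that, for bounded deterministic matrices $O_j$,
$$\Big\|\max_{m\le k\wedge\kappa}\Big|\sum_{j<m}O_j\Lambda_j\boldsymbol\xi_j\Big|\Big\|_{L^2}\le C\sigma^{1/6}+CR\sum_{j<k}\frac{e_j}j+C\Big(\sum_{j<k}\frac{e_j^2}j\Big)^{1/2}.\tag{A.6}$$
The terms with $j\le\sigma^{-1/3}$ total $O(\sigma^{1/6})$ in absolute value. In the other terms, replace $\Lambda_j$ by $1_{j-n<\kappa}Q_{j-n}G_j^\top$. The cost per term is $O(j^{-3/2}+R\epsilon_j/j)$. The new coefficient depends only on $\xi_1,\dots,\xi_{j-1}$, so what remains is a sum of $n+1$ martingales. Doob's inequality proves (A.6).

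*Step 3: the redundant coordinates.* Let $d_k=\|\delta_{k\wedge\kappa}\|_{L^2}$, so that $e_j\le\tau_jd_j+\sigma^{1/3}$. Control the deviations of $v$ by the sum in (A.4), and its mean by (A.5) and (A.6). The Cauchy–Schwarz inequality then gives
$$d_k^2\le C\sigma^{2/7}+CR^2\sum_{j<k}\frac{\tau_j}jd_j^2 .$$
By Gronwall's inequality, $d_k^2\le C\sigma^{2/7}e^{CR^2}\le\sigma^{1/4}$. Hence $e_j\le C\sigma^{1/8}$.

*Step 4: the mean.* Apply Lemma A.2 on each of the $O(\log1/\sigma)$ dyadic blocks of $k$.

For $\tilde\mu$, the input is $\tilde K_j\boldsymbol\xi_j$. On the block starting at $2^s$, the normalized coefficients are deterministic and $O(2^{-s/2})$. Hoeffding's maximal inequality [11] and a union bound give $\max_k|D_k\tilde\mu_k|\le C\sqrt R$, except with probability $O(e^{-cR}\log1/\sigma)=o(1)$.

For $\mu-\tilde\mu$, the input is $(K_j-\tilde K_j)\boldsymbol\xi_j+r_j$, where $|D_jr_j|\le CR\epsilon_j/j$ by (A.5). So (A.6) gives $\max_{k\le\kappa}|D_k(\mu_k-\tilde\mu_k)|\to0$ in probability.

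Thus, with probability tending to one, $\kappa$ is the terminal time. Since $T$ is arbitrary, (A.1) and (A.3) give all the assertions. ∎

**Proof of Proposition 3.2.** Apply Lemma A.1 to $D_k\tilde X_k$, with $f_k=\tau_kH_kB$. On compact subsets of $(0,\infty)\times\mathcal B$, the rescaled iterates are bounded and uniformly Lipschitz in $B$, and they move by $O(\sigma^2)$ per step. The Arzelà–Ascoli theorem gives a convergent subsequence.

Use $\mathsf T(Y)=I-\frac12Y^\top Y+O(|Y|^4)$, and apply (2.2) on blocks of about $\sigma^{-1}$ steps. This yields (3.3). The limits as $t\to0$ follow from (2.3) and the first bound in Lemma A.1. They make $X$ and $S$ invertible for small $t$. Invertibility persists because $X$ and $S$ solve the linear equations $\dot X=-\frac12X(Y^\top Y)$ and $\dot S=-\frac12(XY^\top M)S$. ∎

**Lemma A.1.** Consider orbits of
$$Z_{k+1}=D_{k+1}D_k^{-1}Z_k\mathsf T(G_kZ_k+k^{-1/2}f_k).$$
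Let $Z^0$ have $f=0$ and $Z_1^0Z_1^{0\top}=P_1$. Then $Z_k^0Z_k^{0\top}=D_kJ_k^{-1}D_k$.

Suppose $Z,Z'$ start within $\sigma^{3/4}$ of $Z_1^0$, and $|f_j|,|f_j'|\le C_0\tau_j+\sigma^{3/4}$ for $j<k\le T\sigma^{-2}$. Then, for small $\sigma$ and with $C=C(P_1,C_0,T)$,
$$|Z_k-Z_k^0|\le C\nu_k,\qquad |Z_k-Z_k'|\le C\Big(|Z_1-Z_1'|+\sum_{j<k}\frac{|f_j-f_j'|}j\Big).$$

*Proof.* For $f=0$, put $X_k=D_k^{-1}Z_k^0$ and $P_k=X_kX_k^\top$. Then $P_{k+1}^{-1}=P_k^{-1}+H_k^\top H_k$, which proves the first assertion. Also $X_{k+1}=F_kX_k$ with $F_k=(I+P_kH_k^\top H_k)^{-1/2}$. By (2.3), the products
$$D_kF_{k-1}\cdots F_jD_j^{-1}=Z_k^0(Z_j^0)^+$$
are uniformly bounded, where $+$ denotes the pseudoinverse.

We show that the derivative of the flow along $Z^0$ is uniformly bounded. Take a unit variation of $Z_j^0$. The induced variation of $P_k^{-1}$ is constant for $k\ge j$. So $D_kP_kD_k$ varies by $O(j/k)$, and $D_kF_kD_k^{-1}$ varies by $O(j/k^2)$. The latter bounds have a bounded sum over $k\ge j$, and variation of constants gives the claim.

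On bounded sets, the $f$-derivative and all second derivatives of the $k$th step are $O(1/k)$. So, as long as $|Z_j-Z_j^0|\le1$,
$$|Z_k-Z_k^0|\le C_1\nu_k+C_1\sum_{j<k}|Z_j-Z_j^0|^2/j .$$
Induction gives $|Z_k-Z_k^0|\le2C_1\nu_k$ while $\tau_k\le\tau_*$, for a small constant $\tau_*$. For $\tau_*\le\tau_k\le\sqrt T$, the orbit stays bounded because $\|\mathsf T\|\le1$. This proves the first bound.

Finally, $Z-Z'$ solves the linearized equation along $Z^0$, with error $O((\nu_k|Z_k-Z_k'|+|f_k-f_k'|)/k)$. Gronwall's inequality gives the second bound. ∎

**Lemma A.2.** If $m_{k+1}=(I-\tilde K_kH_k)m_k+r_k$, then for $k\le T\sigma^{-2}$,
$$\max_{j\le k}|D_jm_j|\le C|m_1|+C\max_{j\le k}\Big|D_j^{-1}\sum_{s<j}J_{s+1}r_s\Big| .$$
Moreover $\|D_k^{-1}J_{j+1}D_j^{-1}\|\le C\sqrt{j/k}$ for $j<2k$, and the homogeneous propagator satisfies $\|D_k\Psi_{k,j}D_j^{-1}\|\le C\sqrt{j/k}$ for $j\le k$.

*Proof.* The bound on $J_{j+1}$ follows from (2.3). Let $K_k^0=J_{k+1}^{-1}H_k^\top$. Then
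$$J_{k+1}m_{k+1}=J_km_k+J_{k+1}\big(r_k-(\tilde K_k-K_k^0)H_km_k\big).$$
Lemma A.1 gives $|D_k(\tilde K_k-K_k^0)|\le C\nu_k/\sqrt k$. Sum the identity and apply Gronwall's inequality with the kernel $\nu_k/k$. For the propagator, apply it to $\sqrt k\,|D_km_k|$. ∎

### A.2. Proof for general undamped signals

**Proof of Theorem 4.1.**

(a) If $N=p+1$, the rows of $E$ span the orthogonal complement of $\mathbf 1$, so $V_1=0$. The same is true if the amplitudes are frozen. In both cases $B=0$ and $\tilde S_k\tilde S_k^\top=J_k^{-1}$. For general $B$, Lemma A.1 gives $D_k(\tilde S_k\tilde S_k^\top-J_k^{-1})D_k=O(\nu_k)$. Apply Proposition 3.1 conditionally on $\vartheta$.

(b) By Lemma A.4, $B\ne0$ almost surely. Fix such a $\vartheta$. There is $T_0$ such that, for all small $\sigma$, the matrix $D_k\tilde S_k\tilde S_k^\top D_k$ violates the bounds with constant $2C_*$ somewhere in $[\sigma^{-2},T_0\sigma^{-2}]$. Otherwise a convergent subsequence would contradict Lemma A.3(iii). So by Proposition 3.1, the conditional probability in (b) tends to zero for every $T\ge T_0$. Dominated convergence completes the proof.

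(c) Apply Lemmas A.3(ii) and A.4 to the events $F_{\sigma,c}=\{\inf_k|\tilde A_k|\ge2c\sigma\}$. We obtain $c>0$ with $\liminf_\sigma\mathbb P(F_{\sigma,c})\ge c$.

Fix $\vartheta$. On $F_{\sigma,c}$, the quantity $\sqrt k\,|\tilde A_k|$ is bounded below uniformly in $k$ and $\sigma$. This follows from Lemma A.1 when $\tau_k$ is small, and from the definition of the event otherwise. Proposition 3.1 therefore gives $\mathrm{sp}_k\ge\sigma|\tilde A_k|/2$ for all $k\le T\sigma^{-2}$, with conditional probability tending to one. Integrate over $\vartheta$. ∎

**Lemma A.3.** Fix $P_1$ and a convergent sequence.

(i) For $t\ge1$, the quantities $|A|$, $t|L|$ and $|Y|$ are bounded, uniformly for bounded $B$.

(ii) If $B$ is locked, then $\inf_t|A(t)|>0$ and $\liminf_\sigma\inf_k|\tilde A_k|/\sigma>0$.

(iii) If $B\ne0$, there is no $C$ with $C^{-1}I\preceq D_tSS^\top D_t\preceq CI$ for all $t\ge1$.

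(iv) Let $\mathbf a=(a_1,0,\dots,0)\in\mathbb R^p$. There is a unit vector $w$ such that $\mathbf aw^\top$ is locked.

*Proof.* (i) For every vector $\omega$, the norm $|\omega^\top X|$ is nonincreasing. In particular $A$ is bounded. Next,
$$\tfrac d{dt}|L|^2=-|YL^\top|^2,\qquad |YL^\top|\ge ct|LL^\top|-C|A||L|\ge|L|(c't|L|-C).$$
Thus $\frac d{dt}\log(t|L|)\le1/t-\frac12(c't|L|-C)_+^2$. This bounds $t|L|$, and hence $Y$.

(ii) There are $t_1$, $c>0$ and a unit vector $\omega$ with $|\omega^\top B|-|\omega^\top X(t_1)|=2c$. By (i), choose $t_2>t_1$ with $|L(t_2)|<c/2$. Both $|\omega^\top X|$ and $|L|$ are nonincreasing. So for $t\ge t_2$ we have $|\omega^\top S|\ge c$, and therefore $|A|\ge c/2$.

The same monotonicity holds for the rescaled discrete iterates, since $\|\mathsf T\|\le1$. It gives $|\tilde A_k|\ge c\sigma/2$ for all $k\ge t_2\sigma^{-2}$ when $\sigma$ is small. On a compact interval $[t_0,t_2]$, use the invertibility of $S$ and uniform convergence. For $t\le t_0$ small, Lemma A.1 gives $|\tilde A_k|\ge c'/\sqrt k$.

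(iii) For a fixed vector $\mathbf c$, the vector $\rho=X^{-1}\mathbf c$ satisfies
$$\dot\rho=\tfrac12Y^\top Y\rho,\qquad \tfrac d{dt}|\rho|^2=|Y\rho|^2.\tag{A.7}$$
Take $\mathbf c$ to be a nonzero column of $B$. Then $S\rho=\mathbf c+B\rho$ has zero lower block. If the stated bounds held, we would have
$$|Y\rho|^2\ge c|S\rho|^2=c|D_tS\rho|^2/t\ge c|\rho|^2/(Ct).$$
So $|\rho|\to\infty$, and $B$ is locked. Then (ii) gives $|D_tS|\ge c\sqrt t$, a contradiction.

(iv) For $|w|\le1$, put
$$\rho(t,w)=X(t,\mathbf aw^\top)^{-1}\mathbf a,\qquad f=1+w\cdot\rho .$$
Then $S\rho=f\mathbf a$ and $Y\rho=fz_0$, where $z_0=M(t)\mathbf a\neq0$ does not depend on $t$. By (A.7) and (i), for $t\ge1$,
$$\tfrac d{dt}|\rho|^2=|z_0|^2f^2,\qquad |\dot f|\le C|f| .$$

Suppose that no unit $w$ gives a locked matrix. Then $|\rho|\le1$ for all $t$ and all unit $w$, and so $f\ge1-|\rho|$. Since $|\rho|$ is nondecreasing,
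$$|z_0|^2(t-1)(1-|\rho(t,w)|)^2\le1 .$$
Consequently, uniformly over unit $w$,
$$f(t)^2\le C\int_t^{t+1}f^2\le C'(1-|\rho(t,w)|^2)\to0 .$$

On the other hand, $\rho$ never vanishes. For each $t$, the map $w\mapsto\rho/|\rho|$ therefore sends the closed unit ball continuously into the unit sphere. By Brouwer's theorem it has a fixed point. This point is a unit vector, and there $f=1+|\rho|>1$. For large $t$ this is a contradiction. ∎

**Lemma A.4.** Let $N\ge p+2$. Then $B\ne0$ almost surely.

Let $F_{\sigma,c}$ be events that increase as $c$ decreases. Suppose that, for every $P_1$ and every convergent sequence, each $\vartheta$ with this $P_1$ and with locked $B$ admits $c>0$ such that $\liminf\mathbb P(F_{\sigma,c}\mid\vartheta)>0$ along the sequence. Then $\liminf_{\sigma\to0}\mathbb P(F_{\sigma,c})>0$ for some $c>0$.

*Proof.* We first realize $B=\mathbf aw^\top$, for any $P_1$ and any unit $w$. Choose a centered row $z\in\mathbb R^N$ with at least three distinct entries. The component $\omega$ of $[z^2]$ orthogonal to $z$ is nonzero, and we scale $z$ so that $|\omega|=1$. Since $N-2\ge p$, there is a matrix $E$ with orthonormal rows, orthogonal to $\mathbf 1$ and $z$, such that $\omega E^\top=-w^\top$.

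Take $X_1=P_1^{1/2}E$. Set the first component of $\beta^{(i)}$ equal to $z_i$ and the others to zero. Then $W=-\mathbf a[z^2]$ and $B=\mathbf aw^\top$. In particular $WX_1^\top$ is a nonzero rational function of $\vartheta$, which proves the first assertion.

By polar decomposition of $X_1$, the conditional law of $\vartheta$ given $P_1$ has full support in $\{X_1X_1^\top=P_1\}$. The set of locked matrices is open, by continuity of $X(t,B)$. So by Lemma A.3(iv), for every convergent sequence, $B$ is locked with positive conditional probability.

If the conclusion failed, there would be $\sigma_m\to0$ with $\mathbb P(F_{\sigma_m,1/m})\le2^{-m}$. Then $\mathbb P(F_{\sigma_m,1/m}\mid\vartheta)\to0$ almost surely. Fix a $P_1$ for which this holds conditionally almost surely, and pass to a convergent subsequence. The locked $\vartheta$ contradict the hypothesis. ∎

### A.3. Proof for one real mode

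Divide each parameter by its true value, divide $y_k$ by $a(\lambda^\dagger)^k$, and replace $\sigma$ by $\sigma/|a|$. We may then assume $\theta^\dagger=(1,1,1)$. The noise changes only by deterministic signs.

Put $\Delta=(n+1)\sigma^2/2$ and $t=k\Delta$. The noise stops at a fixed time $t_1$. In this subsection we use the critical coordinates
$$b=1+\sigma v,\qquad \phi=1-\sigma v+\sigma^2u,\qquad \lambda=1+\sigma^2\Delta\,l,$$
and the functions
$$\chi=\sigma^{-2}\log(b\phi),\qquad \zeta=\sigma^{-2}\log(b\phi\lambda^k).$$
On bounded sets, $\chi=u-v^2+O(\sigma)$ in $C^2$. Also $\zeta=\chi+t\tilde l$, where $\tilde l=l+O(\sigma^4l^2)$ and $d\tilde l/dl=1+O(\sigma^4|l|)$. In these units, with $B=\binom w0$, equation (3.3) becomes
$$\dot U=-(U\cdot Y)Y,\qquad \dot L=-(L\cdot Y)Y,\qquad Y=A+tL,\qquad A=U+w.\tag{A.8}$$

**Proof of Theorem 4.2.** By Lemma A.4, it suffices to fix a convergent sequence and a $\vartheta$ with locked $B$. We must show that the conclusions hold, for some $c$, with conditional probability bounded below. Put $s=|V_1|^2$, which is positive because $B\neq0$.

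Take $\alpha$ and $e_\infty$ from Lemma A.5, and let $e=e_\infty E$. By Proposition 3.1, at any fixed time $T$ the following limits hold in probability:
$$[\chi]\to A(T)E,\qquad [\zeta]\to Y(T)E,\qquad [l]\to L(T)E,\qquad [v]\to V_1,\qquad [u]E^\top\to U(T).$$
Recall that $V_1E^\top=0$. So for large $T$, Lemma A.5 verifies the hypotheses of Lemma A.7 that involve deviations, with probability tending to one.

The remaining hypotheses confine $(\bar\chi,\bar l)$ at time $T$ to a nonempty open set. We may take this set bounded, so that the $u^{(i)}$ and $v^{(i)}$ are bounded independently of $T$. By Lemma A.6, the set is reached with probability bounded below.

On this event Lemma A.7 applies. The $u^{(i)}$ and $v^{(i)}$ converge, $\zeta^{(i)}\to0$, and $\bar\chi_\infty\ge\alpha^2/(2s)$. Together with the last assertion of Proposition 3.1, this proves item 1.

By the arithmetic–geometric mean inequality, both $\overline{b\phi}$ and $\bar b\,\bar\phi$ are at least $\exp(\sigma^2\bar\chi)$. This proves item 2. Item 3 follows from
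$$k\log\lambda^{(i)}=\sigma^2(\zeta^{(i)}-\chi^{(i)})\to-\sigma^2\chi_\infty^{(i)}.$$
Finally, $\overline{h_k}-1=\sigma^2(\bar\zeta+O(\Delta/t))$. By (A.10), $-\sqrt t\,\bar\zeta$ lies between two positive constants. This proves item 4. ∎

**Lemma A.5.** If $B$ is locked, there are $\alpha>0$ and a unit vector $e_\infty$ such that, as $t\to\infty$,
$$A\to-\alpha e_\infty,\qquad \sqrt t\,Y\to e_\infty,\qquad t^{3/2}\,U\cdot L\to0,\qquad t\,U\cdot Y\to0 .$$

*Proof.* By scaling we may assume $|w|=1$. Write $L=\ell e$ with $\ell=|L|$, and let $e'$ be the unit normal with $U\cdot e'>0$. Decompose
$$U=u_1e+u_2e',\qquad Y=ye+\eta e',\qquad w=\sin\psi\,e-\cos\psi\,e'.$$
Then $y=\sin\psi+u_1+t\ell$ and $\eta=u_2-\cos\psi$. Equation (A.8) gives
$$\dot\ell=-y^2\ell,\qquad \dot\psi=y\eta,\qquad \dot u_2=-\eta^2u_2,\qquad \dot u_1=-y^2u_1-2u_2y\eta,$$
$$\dot\eta=\eta(y\sin\psi-\eta u_2),\qquad \dot y=\ell-(t\ell+u_1)y^2-(u_2+\eta)y\eta .$$
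In Proposition 3.2, $\mathcal J^{-1}$ is a positive multiple of $\begin{pmatrix}4&-6\\-6&12\end{pmatrix}$. Hence $y>0$ for small $t$. Also $u_2\to\infty$ as $t\to0$, so $\eta>0$ for small $t$. The equations preserve both signs.

Since $\|X^{-1}B\|=1/u_2$, being locked means that $u_2<1$ from some time on. From then on $\cos\psi<u_2<1$, so the increasing angle $\psi$ cannot cross a multiple of $2\pi$. Thus $\psi$, $u_2$ and $\eta$ converge, and $\int^\infty y\eta<\infty$.

By Lemma A.3(i), $y$ is bounded and $\ell\to0$. So $\int^\infty y^2=\infty$, and hence $\int^\infty y=\infty$. It follows that $\eta\to0$ and $u_1\to0$. In particular $\cos\psi_\infty\in[0,1)$.

If $\sin\psi_\infty>0$, then $\liminf y>0$. This makes $\dot\eta>0$ eventually, contradicting $\eta\to0$. Therefore $\sin\psi_\infty=-\alpha<0$, and
$$0<y=t\ell-\alpha+o(1).$$
Together with $\frac d{dt}\log(t\ell)=1/t-y^2$, this gives $t\ell\to\alpha$. So
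$$\dot y=\frac{\alpha+o(1)}t-(\alpha+o(1))y^2-O(y\eta).$$
For any $C$, we have $\frac d{dt}(ty)\ge\alpha/2$ whenever $ty\le C$ and $t$ is large. Hence $ty\to\infty$.

Now $\dot\eta\le-\alpha y\eta/2$ shows that $\eta$ decays faster than any power of $t$. The last display then gives $\sqrt t\,y\to1$, and the equation for $u_1$ gives $u_1=O(t^{-3/4})$. The vector $e$ converges because $\psi$ does. All four limits follow. ∎

**Lemma A.6.** Fix $\vartheta$ and a convergent sequence. At any time $T>t_1$, the pair $(\bar\chi,\bar l)$ converges in law to a nondegenerate Gaussian vector.

*Proof.* We use the time units of Section 3. By Proposition 3.1, it suffices to treat $D_{\sigma^{-2}}\tilde\mu_{\lfloor T\sigma^{-2}\rfloor}$. By Lemma A.2, it equals $o(1)+\sum_kc_k\xi_k$, with deterministic coefficients $|c_k|\le C\sigma$.

Let $K=XY^\top$, and let $\Psi$ be the propagator of $\dot\mu=-KM\mu$. For $k=\lfloor t\sigma^{-2}\rfloor$, the ratio $c_k/\sigma$ converges to $\sqrt{n+1}\,\Psi(T,t)K(t)$, locally uniformly in $t>0$. Lindeberg's theorem gives a Gaussian limit, with covariance proportional to
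$$\int_0^{t_1}\Psi(T,t)K(t)K(t)^\top\Psi(T,t)^\top dt .$$
Suppose $\omega^\top\Psi(T,t)K(t)\equiv0$ on $(0,t_1)$ for some $\omega\neq0$. Since $\partial_t\Psi=\Psi KM$, the row $\omega^\top\Psi(T,t)$ equals a nonzero constant $\omega_1^\top$. Then $\omega_1^\top\dot X=-\frac12\omega_1^\top KY=0$. But $|\omega_1^\top X(t)|\to\infty$ as $t\to0$, a contradiction. ∎

For the last lemma, let $U,V,L,Z$ denote the rows $[u],[v],[l],[\zeta]$ of the actual ensemble. Given $\alpha,s,\delta>0$, define
$$z=\sqrt t\,Z,\qquad m=-\frac{2s\sqrt t\,\bar\zeta}\alpha,\qquad P_F=\frac{t^{3/2}F\cdot L}\alpha,\qquad Q_F=t\,F\cdot Z,\qquad F\in\{V,\delta U\}.$$

**Lemma A.7.** Fix $\alpha,s,C_0>0$ and a unit vector $e$. There is $\delta>0$ such that the following holds whenever $T^{-1}$, $\varepsilon$ and $\sigma$ are small enough. Suppose the data are exact from time $T$ on. Suppose that at time $T$ we have $|u^{(i)}|,|v^{(i)}|\le C_0$ and
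$$|[\chi]+\alpha e|+|\bar\chi-\alpha^2/s|+\big||V|^2-s\big|\le\varepsilon,\tag{A.9}$$
$$|z-e|\le\delta,\qquad |m-1|\le2\delta,\qquad |P_F|\le1,\qquad |Q_F-P_F|\le\tfrac1{10}.\tag{A.10}$$
Then (A.10) holds for all $t\ge T$, and each $(u^{(i)},v^{(i)})$ has total variation at most $T^{-1/4}$ after time $T$.

*Proof.* We argue by induction over the steps. Write $\partial$ for the forward difference divided by $\Delta$. Constants in $O(\cdot)$ do not depend on $\delta$ or $T$. The symbol $o(1)$ denotes a quantity that, for fixed $\delta$, is uniformly small when $T^{-1},\varepsilon,\sigma$ are small.

The induction hypothesis gives (A.9) with $o(1)$ on the right. Since $\zeta=\chi+t\tilde l$ and $\zeta^{(i)}=O(t^{-1/2})$,
$$tL=\alpha e+o(1),\qquad t\bar l=-\alpha^2/s+o(1),\qquad g:=tL\cdot Z=\alpha t^{-1/2}(e\cdot z+o(1)).$$

For each member, every entry of $\sigma^{-1}(\mathbf h_k-\mathbf y_k)$ equals $\sigma(\zeta+O(\Delta/t))$. Put $\iota=\zeta+\bar\zeta$. Expanding (2.1), we find for each coordinate $f\in\{u,v,l\}$ that
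$$\partial f^{(i)}=-([f]\cdot Z)\,\iota^{(i)}+O(\Delta\,|[f]|\,t^{-3/2}).\tag{A.11}$$
By (A.10), $|U\cdot Z|+|V\cdot Z|=O(\delta^{-1}t^{-1})$. So $u^{(i)}$ and $v^{(i)}$ have total variation $O(\delta^{-1}T^{-1/2})\le T^{-1/4}$. The chain rule gives
$$\partial\zeta^{(i)}=l^{(i)}-\big(g+U\cdot Z-2v^{(i)}\,V\cdot Z\big)\iota^{(i)}+o(1)\,t^{-3/2}.\tag{A.12}$$
Taking deviations and means in (A.12), we obtain
$$\partial z=\frac\alpha{\sqrt t}\big(e-(e\cdot z)z+o(1)\big),\qquad \partial m=\frac{2\alpha}{\sqrt t}\big(1-(e\cdot z)m+o(1)\big).\tag{A.13}$$

The key step is a cancellation. Since $[v^2]=U-[\chi]+O(\sigma)$,
$$V\cdot[v\iota]=[v^2]\cdot Z-\bar v\,V\cdot Z+2\bar\zeta\,|V|^2=\frac\alpha{\sqrt t}\big(e\cdot z-m+o(1)\big)=O(\delta t^{-1/2}).$$
Trivially $\delta U\cdot[v\iota]=O(\delta t^{-1/2})$ as well. For both choices of $F$, (A.11) and (A.12) now give
$$\partial(F\cdot Z)=F\cdot L-g\,F\cdot Z+O(\delta t^{-3/2}),\qquad \partial(F\cdot L)=-\frac{2g}t\,F\cdot Z+o(1)\,t^{-5/2}.$$
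In the normalized variables these become
$$\partial(Q_F-P_F)=\frac\alpha{\sqrt t}\big(-(Q_F-P_F)+O(\delta)\big),\qquad \partial P_F=\frac1{2t}\big(-P_F-4(Q_F-P_F)+O(\delta)\big).\tag{A.14}$$

By (A.13) and (A.14), each of the four quantities
$$z-e,\qquad m-1,\qquad Q_F-P_F,\qquad P_F$$
has an update of the form $x\mapsto(I-\gamma\mathsf M)x+\gamma\mathsf r$. Here $0<\gamma<1/2$, and $\mathsf M$ is $I+ee^\top$ in the first case and $1$ in the others. The remainders $|\mathsf r|$ are at most, respectively,
$$\delta^2+o(1),\qquad \delta(1+2\delta)+o(1),\qquad O(\delta),\qquad \tfrac25+O(\delta).$$
For small $\delta$ these are below the corresponding radii $\delta$, $2\delta$, $\frac1{10}$ and $1$ in (A.10). Since $\|I-\gamma\mathsf M\|\le1-\gamma$, all four bounds persist. This closes the induction. ∎
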